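# Submodular Minimization Under DNNF Constraints with Small Local Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hard constraints are compiled offline and the cost function arrives online, the difficulty of optimization depends on how well the two fit together. Koriche, Le Berre, Lonca and Marquis proved that submodular minimization is fixed-parameter tractable for two structured subsets of DNNF, using dissimilarities that add up conflicts over the whole circuit. We prove fixed-parameter tractability for *all* DNNF circuits. Our parameter is computable in polynomial time, is never larger than theirs on the corresponding subset, and can be constant when theirs grow linearly. The result follows from an algorithm for a hierarchy of still smaller parameters $\mu_3\ge\mu_4\ge\cdots$. For fixed $c$ and a given bound $k\ge\mu_c$, it runs in time $8^k$ times a polynomial, and the base 8 is optimal for deterministic value-oracle algorithms. We also prove a converse for structured circuits, assuming the non-uniform Exponential Time Hypothesis at all large input lengths. A parameter of the vtree and the cost hypergraph yields fixed-parameter tractability if and only if a function of it bounds the vtree version of some $\mu_c$, up to an additive logarithmic term.

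## 1 INTRODUCTION

In configuration and planning tasks, many users share one set of feasible solutions, and each of them ranks these solutions differently. Knowledge compilation exploits this by translating the hard constraints, once, into a circuit that supports fast queries. The language DNNF [3] is a standard target, since linear costs can be minimized efficiently over its circuits [5].

Nonlinear costs are harder. Koriche, Le Berre, Lonca and Marquis [11] showed that minimizing a quadratic submodular function is NP-hard even under an OBDD constraint. They then introduced a weak dissimilarity $\delta$ and a strong dissimilarity $\delta^*$ between the cost function and the circuit. Their main theorems state that submodular minimization is fixed-parameter tractable (FPT) in $\delta$ for tree-shaped structured circuits, and in $\delta^*$ for sentential decision diagrams.

Both measures can be large on easy queries. Suppose that a machine must run in exactly half of $n$ time slots, and that this constraint is compiled in chronological order. One user pays for every switch between running and resting. Another pays whenever the second half of the schedule differs from the first. In both cases $\delta^*$ is linear in $n$. Yet the first query needs one extra bit of memory during a scan of the circuit. So does the second, if the two halves are scanned side by side.

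This paper turns these observations into parameters. The *junction dissimilarity* $\lambda$ measures the largest local conflict instead of the total conflict. The *local dissimilarity* $\mu_c$ also allows the circuit to be cut at $c$ arcs at once, in a way that may change from one solution to another. We obtain three results.

- Submodular minimization is FPT in $\lambda$ for all DNNF circuits, structured or not. We have $\lambda\le\delta^*$, and $\lambda\le\delta$ on tree-shaped circuits, so both theorems of [11] follow.
- For fixed $c$ and a given bound $k\ge\mu_c$, the problem is solvable in time $8^k$ times a polynomial. No decomposition has to be supplied. No deterministic value-oracle algorithm achieves a smaller base.
- For structured circuits, consider the parameters that depend only on the vtree and the scopes of the costs. Under a non-uniform form of the Exponential Time Hypothesis, the hierarchy accounts for *every* such parameter that gives fixed-parameter tractability. In particular, we obtain an exact criterion for polynomial-time solvability.

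## 2 THE FRAMEWORK

Let $X$ be a set of $n$ Boolean variables. A *cost function* is a sum $f=\sum_i f_i$ of *potentials*, where $f_i$ maps the assignments of a nonempty *scope* $Y_i\subseteq X$ to $\mathbb Q_+\cup\{\infty\}$. The scopes form a hypergraph $\mathcal H$ of size $m=n+\sum_i|Y_i|$. Its *primal graph* $G$ has vertex set $X$ and joins two variables when they share a scope. Logarithms are binary.

**Definition 1.** For a circuit language $\mathcal L$ and a family $\mathcal F$ of potentials, $\mathbf{MIN}[\mathcal L,\mathcal F]$ is the following problem.

- **Input:** a circuit $C\in\mathcal L$ over $X$ and a sum $f$ of potentials from $\mathcal F$.
- **Output:** a model of $C$ of least cost, or $\bot$ if no model has finite cost.

The problem is FPT in a parameter $p$ if it can be solved in time $g(p)$ times a polynomial in the input size, for some function $g$.

## 3 REPRESENTING HARD CONSTRAINTS

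A DNNF circuit $C$ is a rooted directed acyclic graph of and-nodes and or-nodes, whose leaves are literals or constants. We write $Var(N)$ for the set of variables below a node $N$, and $|C|$ for the number of arcs. The children of an and-node must have disjoint variable sets.

Throughout, and-nodes are binary, variable-free internal nodes have been replaced by constants, and leaves are not shared. These conventions can be enforced in polynomial time, and parameters are measured afterwards. We also add a *dummy arc* entering the root. An and-node is a *Shannon node* if it has a leaf child, and a *decomposition node* otherwise.

A *vtree* $T$ is a rooted full binary tree with leaf set $X$. We write $Var(t)$ for the set of leaves below a node $t$. A circuit *respects* $T$ if, for each and-node, the variables of its two children lie in the two different subtrees of some node of $T$. Such circuits form the language SDNNF [15], and the tree-shaped ones form acy-SDNNF. An SDD [4] is a structured circuit whose or-nodes have the form $\bigvee_i(p_i\wedge s_i)$. Here the *primes* $p_i$ partition the assignments of the left subtree of a vtree node, and the *subs* $s_i$ concern its right subtree. We do not require SDDs to be compressed. Right-linear vtrees give OBDDs.

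**Definition 2 (Certificate).** A *certificate* of $C$ is a tree grown from the dummy arc by following both outgoing arcs of each and-node and one outgoing arc of each or-node, without reaching $\bot$.

No node of $C$ occurs twice in a certificate. Indeed, two copies of an internal node would lie below different children of an and-node, and these children would share a variable. We can thus regard certificates as subgraphs of $C$.

The literals of a certificate $P$ form a term, and $C$ is equivalent to the disjunction of these terms. Let $val(P)$ be the minimum of $f$ under the term of $P$. Our task is to minimize $val$.

A node $N$ of $P$ *owns* the variables of $Var(N)$ that lie in $Var(N')$ for no child $N'$ of $N$ in $P$. Each variable of $Var(C)$ has exactly one owner, and a literal leaf owns its variable.

**Definition 3 (Fragment).** A *fragment* $F$ is a nonempty set of nodes of a certificate, together with all arcs of that certificate incident to them. Its *signature* is the pair $(In,Out)$ of the sets of arcs entering and leaving these nodes. These are its *boundary arcs*. Its *territory* is the set of variables owned by its nodes.

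The indicator vector of the territory is the sum of the indicators of $Var(N)$ over the heads $N$ of $In$, minus the same sum over $Out$. So the signature $\sigma$ determines the territory, which we denote by $U_\sigma$.

A fragment is *rigid* if no other fragment, of any certificate, has its signature. A fragment with one entering arc is connected. It follows that one-node fragments are rigid.

**Proposition 1.** *Let $F$ be a fragment of a certificate $P$, and let $F'$ be any fragment with the same signature. Replacing $F$ by $F'$ gives a certificate $P[F\to F']$, in which the nodes of $F'$ are distinct from the retained nodes of $P$.*

**Proof** Delete the nodes of $F$, and attach a fresh copy of $F'$ along the common boundary arcs. Every node then has one entering arc and the outgoing arcs required by Definition 2. Since $C$ is acyclic, following entering arcs backwards always leads to the dummy arc. The result is therefore a tree as in Definition 2, and such a tree repeats no node. □

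## 4 REPRESENTING COST FUNCTIONS

A potential is *submodular* if $f_i(\mathbf x\wedge\mathbf y)+f_i(\mathbf x\vee\mathbf y)\le f_i(\mathbf x)+f_i(\mathbf y)$ for all $\mathbf x,\mathbf y$. We write SUB for the family of these potentials, given by value oracles. As in [11], we use the fact that a sum of them can be minimized under a term in polynomial time [17]. If a potential takes the value $\infty$, this fact needs the usual assumption that its finite-valued points are described explicitly, by unit clauses and implications.

We first recall the measures of [11]. A set $Y$ is *compatible* with a decomposition node $N$ if it misses $Var(N)$ or lies within the variables of one child. It is compatible with an or-node $N$ if it misses $Var(N)$ or lies within it. For each scope, count the fewest deletions that make it compatible with all decomposition nodes. The sum of these counts is $\delta(f,C)$. Requiring compatibility with all or-nodes as well gives $\delta^*(f,C)$. Evaluating variable-free nodes and copying leaves increases neither measure.

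For $U\subseteq Var(C)$, let $\kappa(U)$ be the least size of a set $S\subseteq X$ that meets every path of $G$ from $U$ to $Var(C)\setminus U$. The set $S$ may contain endpoints of these paths. It can be found by a maximum flow computation.

**Definition 4 (Junction Dissimilarity).** The *junctions* of $C$ are the root, the decomposition nodes, their children, and the or-nodes reached from the root by more than one path. We let $\lambda(f,C)$ be the maximum of
$$\kappa(Var(N))\quad\text{and}\quad\kappa(Var(N)\setminus Var(N'))$$
over all junctions $N$ and all junctions $N'$ below $N$.

Thus $\lambda$ is computable in polynomial time.

A *$c$-layout* of a certificate splits its node set into two nonempty parts, and continues recursively down to single nodes. Every set that appears must have at most $c$ boundary arcs. The sets need not be connected.

**Definition 5 (Local Dissimilarity).** The *charge* of a fragment with signature $\sigma$ is
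$$\min\{\kappa(U_\sigma),\ \lceil\log\#\sigma\rceil\},$$
where $\#\sigma$ is the number of fragments with that signature. For $c\ge3$, $\mu_c(f,C)$ is the least $k\ge0$ such that every certificate has a $c$-layout in which all sets have charge at most $k$.

Rigid fragments have charge zero, and $\mu_3\ge\mu_4\ge\cdots$. The next two propositions are proved in the Appendix.

**Proposition 2.** *For every DNNF circuit $C$, we have $\mu_3(f,C)\le\lambda(f,C)\le\delta^*(f,C)$. If $C$ is tree-shaped, then also $\lambda(f,C)\le\delta(f,C)$.*

There is a version of $\mu_c$ that sees only the vtree. Add a dummy edge above the root of $T$, and define $c$-layouts of $T$ as for certificates. For a set $D$ of nodes of $T$, let $\nu(D)$ be the least number of variables covering all edges of $G$ between $D\cap X$ and $X\setminus D$. Set
$$\mu_c(T,\mathcal H)=\min_{c\text{-layouts of }T}\ \ \max_{D\text{ in the layout}}\nu(D).$$
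For fixed $c$, only $n^{O(c)}$ sets have at most $c$ boundary edges. Dynamic programming over these sets computes $\mu_c(T,\mathcal H)$ in polynomial time.

Call $C$ *$T$-complete* if, in every certificate, contracting each or-node into its child gives $T$, with a literal on $x$ at each leaf $x$.

**Proposition 3.** *If $C$ is $T$-complete, then $\mu_c(f,C)\le\mu_c(T,\mathcal H)$. Every circuit respecting $T$ can be turned into an equivalent $T$-complete circuit in polynomial time.*

**Example 1.** Let $n\ge4$ be even, and let $C$ be the usual complete OBDD for $\sum_jx_j=n/2$ in the order $x_1,\dots,x_n$. The first user of the introduction has $f=\sum_{j<n}|x_j-x_{j+1}|$. For $j\le n-2$, the scope $\{x_j,x_{j+1}\}$ conflicts with an or-node, so $\delta^*\ge n-2$. All sets in Definition 4 are intervals, so $\lambda\le2$.

The second user has $f'=\sum_{j\le n/2}|x_j-x_{j+n/2}|$, for which $\delta^*\ge\lambda\ge n/2$. Assembling the levels of the vtree in the order $1,\ n/2+1,\ 2,\ n/2+2,\dots$ shows that $\mu_4\le1$.

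**Example 2.** Take the tree-shaped circuit $(x_1\oplus x_2)\wedge((x_3\oplus x_4)\wedge\cdots)$, with each $\oplus$ written as a disjunction of two terms. For the function $f$ above, $\delta\ge n/2-1$, whereas $\lambda\le3$.

## 5 COMPLEXITY RESULTS

We first treat arbitrary DNNF circuits, and then classify the tractable restrictions for structured ones.

### 5.1 Submodular Minimization under DNNF

We start with a lower bound, which tells us what running time to aim for. Its proof is the familiar hidden-set argument (see, e.g., [18]).

**Proposition 4.** *For every even $k\ge2$, there is an OBDD $C$ of size $O(k^2)$ on which every deterministic algorithm needs at least $8^k/(3k+1)-1$ oracle calls for some submodular $f$ with $\mu_3(f,C)\le k$.*

**Proof** Let $n=3k$, take $C$ from Example 1, and use one potential with scope $X$. Divide the vtree into three blocks, each made of $k$ consecutive leaves and their parents. Assemble each block from the top, adding each leaf right after its parent. Then join the first two blocks, and finally the third. This is a 3-layout in which every set contains at most $k$ variables or omits at most $k$. Hence $\mu_3(f,C)\le k$ by Proposition 3.

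Let $f_0(\mathbf x)=|\mathbf x|(n-|\mathbf x|)$, where $|\mathbf x|$ is the number of ones. Its mixed second differences equal $-2$. Lowering its value by one at a model $\mathbf z$ of $C$ therefore gives a submodular function $f_{\mathbf z}$, whose only optimal model is $\mathbf z$. If the run on $f_0$ leaves two models $\mathbf z,\mathbf z'$ unqueried, the algorithm fails on $f_{\mathbf z}$ or on $f_{\mathbf z'}$. There are $\binom n{n/2}\ge2^n/(n+1)$ models. □

Our algorithm keeps only a few fragments for each signature. The following proposition selects them.

**Proposition 5.** *Let $\mathcal R$ be a set of fragments with signature $\sigma$, where $\kappa(U_\sigma)\le k$. In time $2^k|\mathcal R|$ times a polynomial, one can find $\mathcal R'\subseteq\mathcal R$ with $|\mathcal R'|\le2^k$ and the following property. For every $F\in\mathcal R$ and every certificate $P$ containing $F$, some $F'\in\mathcal R'$ satisfies $val(P[F\to F'])\le val(P)$.*

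**Proof** Let $S$ attain $\kappa(U_\sigma)$, and let $I$ be the union of the components of $G-S$ that meet $U_\sigma$. Then $U_\sigma\subseteq I\cup S$, and $I$ misses $Var(C)\setminus U_\sigma$. Let $f_I$ be the sum of the potentials whose scopes meet $I$. It depends only on $I\cup S$, and the other potentials do not depend on $I$.

For an assignment $\mathbf s$ of $S$, let $val_{\mathbf s}(F)$ be the minimum of $f_I$ over the assignments of $I\cup S$ that satisfy $\mathbf s$ and the literals of $F$. It is $\infty$ if there are none. For each $\mathbf s$, put into $\mathcal R'$ a fragment $F_{\mathbf s}\in\mathcal R$ minimizing $val_{\mathbf s}$. This takes at most $2^k|\mathcal R|$ submodular minimizations.

Let $P$ contain $F\in\mathcal R$. We may assume that $val(P)$ is finite and attained at $\mathbf x$. Let $\mathbf s$ be the restriction of $\mathbf x$ to $S$, and let $\mathbf y$ attain $val_{\mathbf s}(F_{\mathbf s})$. Then $f_I(\mathbf y)\le val_{\mathbf s}(F)\le f_I(\mathbf x)$, so overwriting $\mathbf x$ by $\mathbf y$ on $I$ does not increase $f$. The new assignment satisfies the literals of $F_{\mathbf s}$. It also satisfies the literals of $P$ outside $F$, since their variables lie in $Var(C)\setminus U_\sigma$ and are unchanged. □

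**Algorithm 1: FM (Fragment Minimization)**

*Input:* $C$, $f$, and integers $c\ge3$ and $k\ge0$.

1. For each signature $\sigma$ with at most $c$ arcs, initialize a set $L_\sigma$ with its one-node fragment, if it has one.
2. Repeat $|C|$ times:
   - **Combine.** Consider all pairs of node-disjoint fragments stored at the start of the round. If the two lie in a common certificate, and their union has a signature $\sigma$ with at most $c$ arcs, add the union to $L_\sigma$.
   - **Reduce.** For each $\sigma$ with $|L_\sigma|>2^k$, apply Proposition 5 if $\kappa(U_\sigma)\le k$, and empty $L_\sigma$ otherwise.
3. Among the stored whole certificates, choose one of least value and return an assignment attaining that value. Return $\bot$ if none has finite value.

**Theorem 1.** *Fix $c\ge3$. Given an integer $k\ge\mu_c(f,C)$, FM solves $\mathbf{MIN}[\mathrm{DNNF},\mathrm{SUB}]$ in time $8^k|C|^{2c}$ times a polynomial whose degree does not depend on $c$.*

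**Proof** Any returned assignment is a model of finite cost. So assume that such a model exists. Fix an optimal certificate $P$ and a $c$-layout of $P$ with charges at most $k$. We prove the following claim by induction on $i$.

> Let $F$ be a fragment of height at most $i$ in the layout, with signature $\sigma$. For every certificate $Q$ containing $F$, after round $i$ there is an $F'\in L_\sigma$ with $val(Q[F\to F'])\le val(Q)$.

Step 1 gives the claim for $i=0$. For $i>0$, we first check it after the Combine step. If $F$ has height less than $i$, the induction hypothesis suffices.

Otherwise, let $F_1,F_2$ be the two parts of $F$. By induction, we can replace $F_1$ in $Q$ by a stored fragment $F_1'$ without increasing the value. The resulting certificate still contains $F_2$, which we replace in the same way by a stored $F_2'$. By Proposition 1, $F_1'$ and $F_2'$ are node-disjoint and lie in a common certificate. The signature of such a union is
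$$\big((In_1\setminus Out_2)\cup(In_2\setminus Out_1),\ \ (Out_1\setminus In_2)\cup(Out_2\setminus In_1)\big),$$
which depends only on the signatures of the parts. Hence $F_1'\cup F_2'$ has signature $\sigma$ and is added to $L_\sigma$.

Now consider the Reduce step. Since $F$ has charge at most $k$, either $\#\sigma\le2^k$ or $\kappa(U_\sigma)\le k$. In the first case $L_\sigma$ is untouched. In the second, Proposition 5 preserves the claim. This completes the induction.

The layout has height at most $|C|$. Taking $F=Q=P$ shows that an optimal certificate is stored at the end.

There are $O(|C|^c)$ signatures, each with at most $2^k$ fragments at the start of a round. A round therefore considers $O(4^k|C|^{2c})$ pairs. To test whether a pair lies in a common certificate, give its arcs weight one and all other arcs weight zero, and compute a heaviest certificate bottom-up. The Reduce step costs $2^k$ times a polynomial per fragment. The time bound follows. □

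The proof uses a good layout for only one optimal certificate. By Proposition 4, the base 8 cannot be lowered for any $c\ge3$.

**Corollary 1.** *$\mathbf{MIN}[\mathrm{DNNF},\mathrm{SUB}]$ is solvable in time $8^{\lambda(f,C)}$ times a polynomial, with no additional input. In particular, it is FPT in $\delta^*$ on all DNNF circuits, and in $\delta$ on all tree-shaped ones.*

**Proof** Compute $\lambda$, run FM with $c=3$ and $k=\lambda$, and apply Proposition 2. □

This contains Theorems 2 and 3 of [11]. Examples 1 and 2 show that it is stronger even on their own languages.

If every certificate has a literal on every variable of $X$, all minimizations under terms in FM are plain evaluations. Theorem 1 then holds for arbitrary potentials, submodular or not. Smoothing brings any DNNF circuit into this form, and $\kappa$ never exceeds the number of edges of $G$. So we also recover Theorem 1 of [11], which states that quadratic minimization is FPT in the number of binary scopes.

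### 5.2 Submodular Minimization under SDNNF and SDD

We now ask whether some other comparison of the vtree with the scopes could give further tractable cases. Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times.

**Hypothesis (H).** There is a $\gamma>0$ such that, for all sufficiently large $\ell$, every Boolean circuit deciding the satisfiability of sparse formulas on $\ell$ variables has size at least $2^{\gamma\ell}$.

This is the non-uniform Exponential Time Hypothesis, required at every large length. It follows from the same statement for general 3-CNF formulas, by the sparsification lemma [9] and the usual splitting of variables.

The main step shows that a large value of $\mu_c(T,\mathcal H)$ provides many wires, few of which use any one edge of $T$. The next two propositions are proved in the Appendix.

**Proposition 6.** *There is an absolute constant $\beta$ with the following property. Let $h\ge2$ and $q$ be integers, and put $c=3h+9$ and $s=\lceil\log(4nh^2)\rceil$. Suppose that $q\ge h^2(s+1)$ and $\mu_c(T,\mathcal H)>cq$. Then there exist:*

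- *internal nodes $u_1,\dots,u_h,v_1,\dots,v_h$ of $T$, not necessarily distinct, and an edge $e_0$ of $T$ separating all the $u_i$ from all the $v_j$;*
- *a matching $M$ of $G$;*
- *for each pair $(i,j)$, a list of at least $q/(\beta h\log h)$ simple paths from $u_i$ to $v_j$ in $T\cup M$, called wires.*

*Counting repetitions, each edge of $M$ lies on at most one wire, and each edge of $T$ on at most $2q$ wires.*

A clause *crosses* a vtree node $t$ if it has variables both inside and outside $Var(t)$.

**Proposition 7.** *Let $\Phi$ be a CNF formula with at most three literals per clause, such that at most $w$ clauses cross each node of $T$. An SDD for $\Phi$ respecting $T$ can be built in time $2^{O(w)}$ times a polynomial.*

Let $\mathcal K$ be any class of pairs $(T,\mathcal H)$, with $T$ and $\mathcal H$ on the same variables. An *instance over $\mathcal K$* consists of such a pair, a circuit respecting $T$, and a cost function with hypergraph $\mathcal H$.

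**Theorem 2.** *Assume (H). For every class $\mathcal K$ and every parameter $p:\mathcal K\to\mathbb N$, the following are equivalent.*

1. *$\mathbf{MIN}[\mathrm{SDNNF},\mathrm{SUB}]$ over $\mathcal K$ is FPT in $p$.*
2. *Its restriction to SDD circuits, and to potentials that are (possibly empty) sums of terms $|x-y|$, is FPT in $p$.*
3. *There are a constant $c\ge3$ and a function $g$ such that, throughout $\mathcal K$,*
$$\mu_c(T,\mathcal H)\le g(p(T,\mathcal H))+c\log m.$$

*Only the implication from 2 to 3 uses (H).*

**Proof** Statement 2 is a special case of statement 1. If statement 3 holds, compute $k=\mu_c(T,\mathcal H)$, make the circuit $T$-complete, and run FM. Since $8^k\le8^{g(p)}m^{3c}$, statement 1 follows.

Now assume statement 2, with parameter dependence $g_0\ge1$. Fix an integer $h\ge2$, to be chosen later, and let $c=3h+9$. Consider $(T,\mathcal H)\in\mathcal K$ and an integer $\ell\ge a\log m$, where $a$ is a sufficiently large constant depending on $h$. Suppose that $\mu_c(T,\mathcal H)>c\ell$, which implies $\ell<m$. We construct a small circuit for sparse satisfiability on $\ell$ variables.

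Put $q=\lceil4\beta\ell\log h/h\rceil$. For large $h$ and then large $a$, we have $h^2(s+1)\le q\le\ell$. Proposition 6 therefore provides $\lceil4\ell/h^2\rceil$ wires for each pair $(i,j)$. The wires do not depend on the input formula, so they can be built into the circuit.

*Assigning the wires.* Let $\psi$ be a sparse formula on $\ell$ variables. Divide its variables into $h$ *rows* of size at most $\lceil\ell/h\rceil$. The *type* of a clause is the sequence of the rows of its variables, so there are at most $(h+1)^3$ types. Deal the clauses of each type cyclically into $h$ *columns*. The number of occurrences of variables of row $i$ in clauses of column $j$ is at most
$$3\lceil\ell/h\rceil/h+3(h+1)^3\le4\ell/h^2,$$
provided that $a$ is large. Give each such occurrence its own wire from $u_i$ to $v_j$, and discard the unused wires.

*Building the constraint.* A wire without an edge of $M$ passes through $e_0$, so there are at most $2q$ such wires. We try all assignments of Boolean constants to them.

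Every other wire is cut by its matching edges into *segments*, which are paths of $T$. The first segment joins $u_i$ to a leaf, called the *start* of the wire. The last joins a leaf, called its *end*, to $v_j$. Each middle segment joins two leaves. For a wire carrying a constant, both the start and the end mean that constant. Let $\Phi$ consist of:

- an equality between the two leaves of each middle segment;
- equalities between the starts of the wires that belong to the same variable of $\psi$;
- each clause of $\psi$, with every variable occurrence replaced by the end of its wire.

Write each equality as two clauses, and simplify the constants. Discard the trial if an empty clause appears.

Let $f=\sum_{xy\in M}|x-y|$. Placing each term in a scope that contains its two variables gives a cost function with hypergraph $\mathcal H$.

*Correctness.* In a model of $\Phi$ with $f=0$, all leaves of a wire have the same value. These values therefore describe a model of $\psi$.

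Conversely, take a model of $\psi$, and give each wire and its leaves the value of its variable. Set all other leaves to zero. A wire through a leaf must use the matching edge at that leaf, so different wires share no leaf, and this assignment is well defined. It satisfies $\Phi$ in the corresponding trial, and it has $f=0$. Thus $\psi$ is satisfiable exactly when some trial has optimum zero.

*Size.* The variables of each clause of $\Phi$ are connected in $T$ by the segments that define the clause. Each segment serves at most four clauses, and each tree edge lies on at most $2q$ segments. Hence at most $8q$ clauses cross any vtree node. By Proposition 7, an SDD for $\Phi$ can be built in time $2^{O(q)}m^{O(1)}$.

Run the assumed algorithm in each of the at most $2^{2q}$ trials. The whole computation is simulated by a Boolean circuit of size at most
$$\big(g_0(p)\,m\,2^q\big)^b,$$
where the constant $b$ depends on the assumed algorithm but not on $h$.

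*Choosing the constants.* Take $h$ so large that $4\beta\log h/h<\min\{1,\gamma/(4b)\}$. Put $\ell=\lceil a\log(g_0(p)\,m)\rceil$. Here $a\ge4b/\gamma$ is large enough for the earlier requirements, for $q\le\gamma\ell/(4b)$, and for (H) to apply at length $\ell$. The circuit then has size at most $2^{\gamma\ell/2}$, contradicting (H).

Therefore $\mu_c(T,\mathcal H)\le c\lceil a\log(g_0(p)\,m)\rceil$ throughout $\mathcal K$. Since $\mu_c$ does not increase with $c$, enlarging $c$ gives statement 3. □

Taking $p$ constant yields the following criterion.

**Corollary 2.** *Assume (H). Then $\mathbf{MIN}[\mathrm{SDNNF},\mathrm{SUB}]$ over $\mathcal K$ is solvable in polynomial time if and only if $\mu_c(T,\mathcal H)=O(\log m)$ on $\mathcal K$ for some constant $c$. The same holds for SDD.*

## 6 DISCUSSION

Table 1 compares the parameters for submodular minimization. The gain lies in the range of tractable instances. When $\delta$ or $\delta^*$ is already small, the algorithms of [11] may be faster, since they have base 2 and a lower polynomial degree.

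| Language | Parameter in [11] | This paper |
|---|---|---|
| acy-SDNNF | $\delta$ | $\lambda\le\delta$ |
| SDD, OBDD | $\delta^*$ | $\lambda\le\delta^*$; also $\mu_c(T,\mathcal H)$ |
| SDNNF | depth $+\ \delta$ | $\lambda$ or $\mu_c(T,\mathcal H)$, at any depth |
| DNNF | none | $\lambda$, or a given bound on $\mu_c(f,C)$ |

Table 1: Parameters giving fixed-parameter tractability, for fixed $c$.

**Related Work.** The closest work is [11], which builds on [5, 12]. Decomposition methods for nonlinear optimization are developed in [1, 6], where the constraints are cardinality or separable constraints rather than an arbitrary compiled circuit. Structural lower bounds for unconstrained pseudo-Boolean optimization appear in [7].

Several of our ingredients have precedents. Measuring a cut by its vertex cover is the idea behind maximum matching width [10]. Counting large-domain and small-domain variables separately is the idea behind threshold treewidth [16]. Zhang et al. [19] restructure a structured circuit by fixing its states at a few vtree nodes. For a single vtree, our upper bound is close in spirit to these methods. Theorem 1 also covers circuits whose certificates have no common decomposition, and it leaves large sets of unassigned variables to submodular minimization.

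Theorem 2 follows Marx's strategy [13] of embedding a formula by multicommodity flows. The additional difficulty here is that a variable carries only one bit, so the wires must be disjoint at the variables. Moreover, the losses must be independent of $n$ to give the exact threshold of Corollary 2. The greedy splitting used in the Appendix is standard for branch-width [14]. The existence of a matching that retains a share of many prescribed edge sets is known from dependent rounding [2]; we give a direct proof of the form we need. Proposition 7 and the completion in Proposition 3 are variants of standard compilation arguments.

**Perspectives.** We do not know how to compute $\mu_c(f,C)$ efficiently for unstructured circuits, which is why Theorem 1 takes a bound as input. Theorem 2 concerns parameters of $(T,\mathcal H)$, with all variables in the vtree. It remains open to classify the parameters that also inspect the circuit, as $\delta$ and $\lambda$ do, or that exploit variables known to be unconstrained.

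## APPENDIX

**Proof (of Proposition 2)** *Bounding $\lambda$.* Let $Z$ be the union of the sets deleted from the scopes in the definition of $\delta^*$. For every junction $N$ other than the root, each scope minus $Z$ lies within $Var(N)$ or misses it. The same then holds for each component of $G-Z$. So, for any set $U$ in Definition 4, no component meets both $U$ and $Var(C)\setminus U$. Hence $\kappa(U)\le|Z|\le\delta^*$.

In a tree-shaped circuit, the only junctions besides the root are the decomposition nodes and their children. The same argument then applies with $\delta$.

*Bounding $\mu_3$.* Let $P$ be a certificate, and let $P_N$ be its subtree at $N$. We show by induction that, for each junction $N$ of $P$, the set $P_N$ can be assembled through sets with at most three boundary arcs and charge at most $\lambda$. The territory of $P_N$ is $Var(N)$, so its own charge is at most $\lambda$. The case of a leaf is trivial.

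If $N$ is a decomposition node, its children $N_l,N_r$ are junctions. Join $\{N\}$ to $P_{N_l}$, which does not change the territory of $P_{N_l}$. Then add $P_{N_r}$.

Otherwise, descend in $P$ from $N$ to the first junction or leaf $N'\ne N$. At each Shannon node, leave a leaf child aside and follow the other child. Divide the nodes passed before $N'$ into an *upper part*, which ends at the last or-node, and a *lower part*, which consists of the remaining Shannon nodes. Either part may be empty. Put each side leaf with its parent, and put $N'$ into the lower part if it is a leaf. Assemble each part from the top, adding each side leaf right after its parent.

Every set obtained in this way has one entering arc and at most two leaving arcs. We claim that it is rigid. A fragment with the same signature is a subtree with the same top node, so it could differ only through a choice at an or-node. The lower part has no or-nodes. The upper part is either $\{N\}$, or it ends at an or-node that is not a junction. In the latter case, each of its path nodes is reached from the root of $C$ by a unique path. The leaving arc on the path then determines all choices, which proves the claim.

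Join the two parts. If $N'$ is a leaf, this gives $P_N$. Otherwise it gives a set with two boundary arcs and territory $Var(N)\setminus Var(N')$, to which we add $P_{N'}$. □

**Proof (of Proposition 3)** In a certificate of a $T$-complete circuit, each vtree node corresponds to a chain, made of an and-node or leaf and the or-nodes directly above it. Substitute these chains into a $c$-layout of $T$. A set $D$ becomes a fragment with the same number of boundary arcs and with territory $D\cap X$, and $\kappa(D\cap X)=\nu(D)$. Finish by removing the or-nodes of each chain from the top. Each removed node is rigid, and the remainder keeps its territory and has at most three boundary arcs. This proves the inequality.

For the completion, let $N$ be a node of $C$ or a constant, and let $t$ be a vtree node with $Var(N)\subseteq Var(t)$. Define a node $[N,t]$ equivalent to $N$ by the first applicable rule.

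- If $t$ is a leaf $x$, take the disjunction of the literals on $x$ that entail $N$, or $\bot$ if there are none.
- If $Var(N)\subseteq Var(t')$ for a child $t'$ of $t$ with sibling $t''$, take $[N,t']\wedge[\top,t'']$.
- If $N=\bigvee_iN_i$, take $\bigvee_i[N_i,t]$.
- If $N=N'\wedge\top$, take $[N',t]$. If $N=N'\wedge\bot$, take $\bot$.
- Otherwise $N=N_l\wedge N_r$ splits its variables at $t$ itself. Take $[N_l,t_l]\wedge[N_r,t_r]$.

The node for the two roots is the required circuit, and it has size $O(n|C|)$. □

**Proof (of Proposition 6)** For a set $D$ of nodes of $T$, write $\overline D$ for its complement. Let $e(D)$ be the number of tree edges between $D$ and $\overline D$, not counting the dummy edge. Put
$$\varphi(D)=q\,e(D)+\nu(D),$$
so that $\varphi(D)=\varphi(\overline D)$.

*Step 1: a weight that is hard to separate.* Starting from all nodes of $T$, repeatedly split a set into two nonempty parts that both have $\varphi\le(c-1)q$. If this process reached single nodes everywhere, it would show that $\mu_c(T,\mathcal H)\le cq$. So there is a set $R$ with $|R|\ge2$ and $\varphi(R)\le(c-1)q$ that has no such split. A single node has $\varphi\le3q$, and removing it from $R$ increases $\varphi$ by at most $3q$. Hence $\varphi(R)>(c-4)q$.

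Place weight $q$ on the inner endpoint of each tree edge leaving $R$. Add weight one on each variable of a cover attaining $\nu(R)$. The resulting weight $\omega$ has total $\varphi(R)$. An edge of $T$ or $G$ that leaves $R\cap D$ either leaves $D$, or leaves $R$ and has both ends in $D$. Consequently,
$$\varphi(R\cap D)\le\varphi(D)+\omega(D),\qquad\varphi(R\cap\overline D)\le\varphi(D)+\omega(\overline D).$$
One of the two left-hand sides is at least $\varphi(R)$. This is clear if one intersection is empty, and otherwise it follows from the choice of $R$. Thus every $D$ satisfies
$$\varphi(D)\ge\min\{\omega(D),\omega(\overline D)\}.\tag{1}$$

*Step 2: the terminals.* Each leaf has weight at most $2q$. Move the weight of each leaf to its parent. This increases the weight of any set $D$ by at most $2q\,e(D)$, and every node now has weight at most $7q$.

List the units of weight in preorder of $T$, and mark every $q$-th unit. There are at least $c-4=3h+5$ marks, all on internal nodes, with at most seven on each node. A subtree is an interval of the preorder, so its weight differs by less than $q$ from $q$ times its number of marks. The indicator of $D$ is a signed sum of at most $e(D)+1$ indicators of subtrees. Therefore, when $e(D)\ge1$,
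$$q\cdot\mathrm{marks}(D)\le\omega(D)+2q\,e(D)+q(e(D)+1)\le\omega(D)+4q\,e(D).$$
Applying this to $D$ and $\overline D$ and using (1), we get
$$q\min\{\mathrm{marks}(D),\mathrm{marks}(\overline D)\}\le5\varphi(D).\tag{2}$$
This also holds trivially when $e(D)=0$.

Take a lowest node whose subtree has at least $h$ marks. This subtree has at most $2(h-1)+7$ marks, so at least $h$ marks lie outside it. Let $e_0$ be the edge above it. Choose $h$ marks inside as the $u_i$, and $h$ marks outside as the $v_j$.

*Step 3: a fractional routing.* We use the approximate max-flow/min-vertex-cut theorem of Feige, Hajiaghayi and Lee [8], in the following form.

> There is an absolute constant $\beta_0$ with this property. Take an undirected graph with positive vertex capacities, and a list of $r\ge2$ pairs, each of two distinct vertices. For a vertex set $S$, let $sep(S)$ count the listed pairs that are not joined by a path avoiding $S$. If $cap(S)\ge\eta\,sep(S)$ for all $S$, then one can simultaneously route $\eta/(\beta_0\log r)$ units of fractional flow for every pair, within the vertex capacities.

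In $T\cup G$, give capacity $q$ to the internal nodes and capacity one to the leaves. List the $h^2$ pairs $(u_i,v_j)$.

Given $S$, colour each component of $(T\cup G)-S$, and each internal node in $S$, red or blue independently and uniformly. Give each leaf in $S$ the colour of its parent. Let $D$ be the set of red nodes. Every tree edge leaving $D$ has an internal endpoint in $S$, and $S\cap X$ covers the edges of $G$ leaving $D$. So $\varphi(D)\le3\,cap(S)$.

Each pair counted by $sep(S)$ receives two different colours with probability $1/2$. Some colouring therefore splits at least $sep(S)/2$ pairs. Each chosen mark belongs to $h$ pairs, so (2) gives
$$sep(S)/2\le5h\,\varphi(D)/q\le15h\,cap(S)/q.$$
The theorem applies with $\eta=q/(30h)$. It routes $d=q/(60\beta_0h\log h)$ units for each pair, and we may assume that the flow uses simple paths.

*Step 4: a matching.* Form a multigraph with one copy of each edge of $G$ for each pair $(i,j)$. Give a copy $\varepsilon$ the weight $y_\varepsilon$ equal to the flow of its pair on that edge. Since leaves have capacity one, the total weight at each variable is at most two.

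Consider all triples $\tau=(i,j,D)$ with $u_i\in D$ and $v_j\notin D$. Let $E_\tau$ be the set of copies for $(i,j)$ that leave $D$, and put $\pi_\tau=2^{-s\,e(D)}$. For fixed $(i,j)$, the set $D$ is determined by its boundary edges in $T$. Hence
$$\sum_\tau\pi_\tau\le h^2\sum_{t\ge1}(2n)^t(4nh^2)^{-t}\le1.$$
Choose a matching $M$ of the multigraph that minimizes
$$\Psi=\sum_\tau\pi_\tau2^{z_\tau},\qquad\text{where } z_\tau=y(E_\tau)/12-|M\cap E_\tau|.$$

For a copy $\varepsilon$, consider deleting the at most two edges of $M$ that share an endpoint with $\varepsilon$, and then inserting $\varepsilon$. Suppose that this deletes $\rho\in\{0,1,2\}$ edges of $E_\tau$ and inserts $\iota\in\{0,1\}$. The term of $\tau$ is multiplied by $2^{\rho-\iota}$, and in all six cases
$$2^{\rho-\iota}-1\le\tfrac32\rho-\tfrac12\iota.$$
No such exchange decreases $\Psi$. Sum over all copies $\varepsilon$ with weights $y_\varepsilon$. Each edge of $M$ is deleted with total weight at most four, so
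$$0\le\sum_\tau\pi_\tau2^{z_\tau}\big(6|M\cap E_\tau|-\tfrac12y(E_\tau)\big)=-6\sum_\tau\pi_\tau z_\tau2^{z_\tau}.$$
Since $z2^z\ge-1$ for all real $z$, it follows that $\pi_\tau z_\tau2^{z_\tau}\le1$ for every $\tau$. Thus $z_\tau\le\max\{1,\log(1/\pi_\tau)\}=s\,e(D)$, that is,
$$|M\cap E_\tau|\ge y(E_\tau)/12-s\,e(D).\tag{3}$$

*Step 5: the wires.* For each pair $(i,j)$, build a network with edge capacities. A tree edge has capacity $s$ plus the flow of this pair on that edge, rounded up. The edges of $M$ that are copies for this pair have capacity one.

For each $\tau=(i,j,D)$, the flow of the pair on the tree edges leaving $D$, plus $y(E_\tau)$, is at least $d$. By (3), the cut $D$ has capacity at least $d/12$ in the network. The integral max-flow/min-cut theorem now gives at least $d/12$ simple paths from $u_i$ to $v_j$ within these capacities.

Each edge of $M$ belongs to one network only. Each tree edge has an internal endpoint, so its total fractional flow is at most $q$. Its capacities in all the networks therefore sum to at most $q+h^2(s+1)\le2q$. The proposition holds with $\beta=720\beta_0$. □

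**Proof (of Proposition 7)** For a vtree node $t$, let $\Phi_t$ be the conjunction of the clauses whose variables all lie in $Var(t)$. Let $B_t$ be the set of variables of $Var(t)$ that occur in clauses crossing $t$, so that $|B_t|\le2w$. For a clause $\alpha$, let $\alpha_t$ be its part on $Var(t)$.

Let $\mathcal G_t$ consist of the constants, all functions
$$\Phi_t\wedge\theta\wedge\bigwedge_{\alpha\in K}\alpha_t,$$
and their negations. Here $\theta$ is a term over a subset of $B_t$, and $K$ is a set of clauses crossing $t$. There are $2^{O(w)}$ such expressions. We build SDDs for all of them, bottom-up.

At a leaf they are literals or constants. At a node $t$ with children $l$ and $r$, use as primes $\neg\Phi_l$ and the functions $\Phi_l\wedge\mathbf z$, for all assignments $\mathbf z$ of $B_l$. These primes belong to $\mathcal G_l$ and form a partition.

On the first prime, a displayed function is false. On $\Phi_l\wedge\mathbf z$, the clauses of $\Phi_l$ hold, and every left variable in the other conjuncts is fixed by $\mathbf z$. What remains is either false or a displayed function of $\mathcal G_r$, and we use it as the sub. Negations are obtained by negating the subs, which stays within $\mathcal G_r$. Unsatisfiable primes are detected bottom-up and dropped.

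Each of the $2^{O(w)}$ functions needs $2^{O(w)}$ primes. At the root we obtain $\Phi$. □
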